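# Profile Inference: Tight Additive Approximation and an Exact Algorithm for Reducible Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compilers that optimize with sampled profiles must first turn noisy block counts into counts that some set of executions could have produced. He, Mestre, Pupyrev, Wang, and Yu formulated this task as finding a connected integer flow at minimum $L_1$ cost from the samples, and proved it APX-hard.

We determine the approximability of the problem up to a constant factor, assuming P ≠ NP. Let $n$ be the number of blocks, let both penalty coefficients be positive, and let $k_{inc}$ be the penalty for raising a count by one. For an absolute constant $\varepsilon>0$, it is NP-hard to distinguish instances of optimal cost zero from instances of optimal cost at least $\varepsilon k_{inc}n$. Conversely, a deterministic polynomial-time algorithm finds a connected flow of cost at most $\mathrm{OPT}+3k_{inc}n$ in every control-flow graph. The same algorithm is exact on reducible graphs. For the quadratic objective, we also obtain an exact algorithm on reducible graphs, and on general graphs we determine the best additive error in the square root of the cost up to a factor $O(\sqrt{\log n})$.

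CCS Concepts: • **Theory of computation** → Approximation algorithms analysis; • **Software and its engineering** → Compilers.

Additional Key Words and Phrases: profile inference, connected flows, hardness of approximation, reducible graphs

## 1 INTRODUCTION

Profile-guided optimization uses the execution counts of basic blocks to decide how code is inlined and laid out. In production systems the counts are usually estimated by sampling, and the estimates rarely agree with the control-flow graph. *Profile inference* replaces them with nearby counts that do.

Realizable counts obey two rules. Flow is conserved at every block, and every executed block can be reached from the function entry along executed jumps. The first rule alone leads to a minimum-cost flow problem [Levin et al. 2008]. He et al. [2022] added the second and proved that minimizing the $L_1$ cost then becomes APX-hard (their Theorem 3.1). Their theorem excludes approximation ratios close to one, and their algorithm enforces connectivity by a heuristic. This paper determines what a polynomial-time algorithm can guarantee.

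### 1.1 Main Challenges

Three features separate the problem from the routing problems it resembles.

- The cost measures deviation from the samples. A flow can be huge and still cost nothing, so approximating its total length within a constant factor gives no useful bound.
- A disconnected piece of flow may need a path of length $\Omega(n)$ to attach it, and there may be $\Omega(n)$ pieces. A linear total error therefore requires handling connectivity during the optimization.
- The set of executed blocks is not prescribed. For each loop, an algorithm must choose between paying to reach it and paying to discard its samples. These choices interact.

### 1.2 Our Contributions

All results concern integer counts and positive penalty coefficients $k_{inc}$ and $k_{dec}$, as defined in Section 2.2.

- We strengthen APX-hardness to a gap between $\mathrm{OPT}=0$ and $\mathrm{OPT}\ge\varepsilon k_{inc}n$ (Theorem 3.1). Unless P = NP, a linear additive error is thus unavoidable, whatever multiplicative error is allowed. When $k_{dec}\ge k_{inc}$, this holds even if the only cycles of the graph are disjoint cycles of length two.
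- We give a polynomial-time algorithm whose $L_1$ cost is at most $\mathrm{OPT}+3k_{inc}n$, regardless of how large the counts are (Theorem 3.5). This matches the lower bound up to a constant factor.
- We show that the algorithm is exact on reducible graphs, for both the linear and the quadratic objective (Theorem 3.7). This class includes all programs built from conditionals, loops, `break`, `continue`, and `return`.
- For the quadratic objective on general graphs, we achieve $\sqrt{cost}\le\sqrt{\mathrm{OPT}}+O(\sqrt{k_{inc}\,n\log n})$ (Theorem 3.8).

Section 2 reviews earlier approaches and fixes the model. Section 3 proves the bounds, and Section 4 analyzes the running time. Section 5 discusses related work and the origins of our techniques, and Section 6 lists open questions.

## 2 THE PROFILE INFERENCE PROBLEM

### 2.1 Earlier Approaches and Their Limitations

The hardness proof of He et al. [2022] is a reduction from Path-TSP and yields a constant multiplicative gap. A standard observation already shows more. If all samples equal one and there is a single exit, a connected flow of cost zero is a Hamiltonian path. Hence testing for cost zero is NP-hard, as is feasibility in the related model of Mannens et al. [2021]. This rules out purely multiplicative guarantees, but it does not determine the necessary additive error.

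On the algorithmic side, He et al. compute a minimum-cost flow and then attach its disconnected pieces by entry-to-exit paths. They report that this is typically cheap. In the worst case, however, its error is quadratic.

To see this, take a path of $q$ blocks starting at the entry, each with sample count zero. Let its last block branch to $q$ blocks, each with a self-loop and sample count one, that lead to a common exit with sample count zero. Without connectivity, the optimum puts one unit on each self-loop. Attaching these loops costs at least $k_{inc}q^2$, whereas the zero flow costs $k_{dec}q$. This graph is reducible, so our algorithm solves the instance exactly.

### 2.2 Optimization Model

We use the model of He et al. [2022]. The input is a directed graph $G=(V,E)$ with $n$ vertices, possibly with self-loops. The *entry* $s$ has no incoming edges, and every vertex is reachable from it. Vertices without outgoing edges are *exits*, and we assume that $s$ is not an exit. Each vertex either has a weight $w(v)\in\mathbb N=\{0,1,\dots\}$, written in binary, or is *dangling* and has no weight.

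**Constraints.** A *flow* is a function $f:E\to\mathbb N$ whose inflow equals its outflow at every vertex other than $s$ and the exits. The *count* $f(v)$ is the inflow of $v$ if $v$ is an exit, and its outflow otherwise. The flow is *connected* if every vertex with positive count is reachable from $s$ along edges with positive flow. Counts are integers, as in the hardness proof and the algorithm of He et al.

An *island* of $f$ is a strongly connected subgraph $I$, with at least one edge, whose edges are exactly the positive-flow edges incident to its vertices.

**Observation 1.** *A flow that is not connected has an island.*

*Proof.* Let $U\neq\emptyset$ be the set of vertices with positive count that cannot be reached from $s$ along positive edges. No flow enters $U$. Since $s\notin U$, inflow is at least outflow at each vertex of $U$. Summing over $U$ shows that equality holds at each vertex and that no flow leaves $U$. The flow on $U$ is therefore a sum of cycles, and each weak component of its support is an island. □

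**Objectives.** Let $k_{inc},k_{dec}>0$ be rational. Set $p=1$ for the *linear* ($L_1$) objective and $p=2$ for the *quadratic* one. For dangling $v$ let $\varphi_v\equiv0$, and otherwise let

$$\varphi_v(x)=\begin{cases}k_{inc}\,(x-w(v))^p&\text{if }x\ge w(v),\\ k_{dec}\,(w(v)-x)^p&\text{if }x<w(v).\end{cases}$$

We write $cost(f)=\sum_{v\in V}\varphi_v(f(v))$, and OPT for the minimum cost of a connected flow. Like Theorem 3.1 of He et al., our results concern this primary objective and not their secondary objective on branch probabilities.

## 3 THEORY AND ALGORITHMS

We prove the lower bound first. Sections 3.2–3.4 then develop a reduction to minimum-cost flow that works for either objective. Sections 3.5–3.7 derive the upper bounds from it.

### 3.1 Hardness of Connectivity

**Theorem 3.1.** *There is an absolute constant $\varepsilon>0$ such that, for all fixed $k_{inc},k_{dec}>0$ and either objective, it is NP-hard to distinguish*

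$$\mathrm{OPT}=0\qquad\text{from}\qquad \mathrm{OPT}\ge\varepsilon k_{inc}n.$$

*This holds for graphs with one exit, out-degree at most two, and positive weights on all vertices. If $k_{dec}\ge k_{inc}$, we may also require that the only simple cycles are pairwise disjoint cycles of length two.*

*Proof.* Consider formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta$ fraction of the clauses [Feige 1998, Proposition 2.1.2]. Take such a formula with $M\ge5$ clauses and $N=3M/5$ variables.

*Construction.* Create an exit $t$ and the following *unit vertices*, all of weight one.

- For each occurrence $o=(j,r)$, meaning position $r\in\{1,2,3\}$ of clause $j$, create $a_o$ and $b_o$, with edges $(a_o,b_o)$, $(b_o,a_o)$, and $(b_o,t)$.
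- For each clause $j$, create $c_j$ with edges to $a_{j,1}$ and $a_{j,2}$, and $c'_j$ with edges to $a_{j,2}$ and $a_{j,3}$.
- For each variable $i$, create $x_i$. For each of its two literals, list the occurrences $o_1,\dots,o_q$ by increasing clause index and add the edges
$$(x_i,b_{o_1}),\ (a_{o_1},b_{o_2}),\ \dots,\ (a_{o_{q-1}},b_{o_q}),\ (a_{o_q},t).$$
These edges form the *track* of the literal. If $q=0$, the track is the single edge $(x_i,t)$.

Let $B=N+2M$, and list the vertices $x_i,c_j,c'_j$ as $y_1,\dots,y_B$. Add a path $s=d_1,\dots,d_B$ and the edges $(d_i,y_i)$. Set $w(d_i)=B-i+1$ and $w(t)=B$.

All out-degrees are at most two. Tracks move to strictly later clauses, so the only simple cycles are the pairs $\{a_o,b_o\}$.

*Satisfiable formulas.* Fix a satisfying assignment. Send one unit from $s$ to every $y_i$, and put one unit on every track edge of every true literal. In each clause $j$, select one true position. The vertices $c_j$ and $c'_j$ can then send one unit to the $a$-vertex of each of the other two positions.

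For an occurrence $o$, let $\alpha_o\in\{0,1\}$ be the flow that $a_o$ receives from the clause vertices. Let $\beta_o\in\{0,1\}$ be the flow on its track. Our selection ensures $\alpha_o+\beta_o\ge1$. Set

$$f(a_o,b_o)=1-\beta_o,\qquad f(b_o,a_o)=1-\alpha_o,\qquad f(b_o,t)=\alpha_o.$$

Both $a_o$ and $b_o$ now have inflow and outflow one. Conservation gives $f(t)=B$, so the cost is zero. No cycle has positive flow on both of its edges, so $f$ is connected by Observation 1.

*Formulas far from satisfiable.* Let $f$ be any connected flow. Call a unit vertex *bad* if its count is not one. Variable $i$ is *clean* if neither $x_i$ nor any vertex of its five occurrences is bad. Clause $j$ is *clean* if its three variables are clean and neither $c_j$ nor $c'_j$ is bad. A bad vertex prevents at most five clauses from being clean.

Let $o$ be an occurrence of a clean variable $i$. The track edge entering $b_o$ and the track edge leaving $a_o$ both carry $1-f(a_o,b_o)$. Hence the flow is constant along each of the two tracks of $i$. Since $f(x_i)=1$, exactly one track carries a unit, and we declare its literal true. The remaining variables are assigned arbitrarily.

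In a clean clause, $c_j$ and $c'_j$ send two units to three vertices of count one. Some $a_o$ receives neither unit, so $f(b_o,a_o)=1$. If also $f(a_o,b_o)=1$, then no flow would enter $\{a_o,b_o\}$, contrary to connectivity. Thus $f(a_o,b_o)=0$, and the literal at $o$ is true.

Every clean clause is therefore satisfied, so there are at least $\delta M/5$ bad vertices. If $k_{dec}\ge k_{inc}$, each of them costs at least $k_{inc}$.

*The case $k_{dec}<k_{inc}$.* For each unit vertex $v$, add a vertex $v'$ of weight $L=\lceil k_{inc}/k_{dec}\rceil$. Redirect the edges entering $v$ to $v'$, and add the edges $(v',v')$ and $(v',v)$. The zero-cost flow above extends by putting $L-1$ units on each self-loop and one unit on each edge $(v',v)$.

Conversely, a connected flow in the new graph induces a connected flow in the old one, with the same counts on the old vertices. If $f(v)\ge2$, then $v$ costs at least $k_{inc}$. If $f(v)=0$, then no flow enters $v'$ from another vertex. Connectivity then forces $f(v')=0$, which costs at least $k_{dec}L\ge k_{inc}$.

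In both cases, the cost is at least $k_{inc}\delta M/5$. The number of vertices is at most $(6M+2B+1)+(6M+B)\le20M$, so we may take $\varepsilon=\delta/100$. □

Consequently, unless P = NP, no polynomial-time algorithm guarantees cost at most $\alpha\cdot\mathrm{OPT}+\beta$ with $\beta<\varepsilon k_{inc}n$, however large $\alpha$ is.

### 3.2 Regions and the Auxiliary Network

For $U\subseteq V$, a *cyclic component* of $U$ is the vertex set of a strongly connected component of $G[U]$ that contains an edge, possibly a self-loop.

We decompose $G$ recursively. The cyclic components of $V$ are *regions*. In each region $S$ we choose a non-empty *core* $X_S\subseteq S$, by a rule specified later. The cyclic components of $S\setminus X_S$ are again regions, called the *children* of $S$.

Any two regions are disjoint or nested. Their cores are pairwise disjoint, so there are at most $n$ regions. No region contains $s$ or an exit. A *port* of $S$ is a vertex of $S$ with an incoming edge from $V\setminus S$. Every region has a port, since it is reachable from $s$.

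**Observation 2.** *Every strongly connected subgraph with at least one edge is contained in a region whose core it meets.*

*Proof.* The subgraph lies in a cyclic component of $V$. Let $S$ be the smallest region containing it. If it avoided $X_S$, it would lie in a child of $S$. □

**The network.** The network $H$ consists of $G$, a new *hub* $h_S$ for each region $S$, and the following edges. For $(x,u)\in E$, let $S_1\supsetneq\dots\supsetneq S_k$ be the regions that contain $u$ but not $x$. Form the sequence

$$x,\ h_{S_1},\ \dots,\ h_{S_k},\ u,\tag{1}$$

and include an edge from each member to each later member. Give these edges the *label* $u$. An edge that arises from several sequences is included once, with any one of its labels. Note that the label of an edge incident to $h_S$ is a port of $S$.

A *relaxed flow* is an integer flow $g$ in $H$ with $g(h_S)\le1$ for every region $S$. It need not be connected. Define

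$$S^+=S\cup\{h_R: R\text{ is a region with }R\subsetneq S\}.$$

We say that $g$ *enters* $S$ if some edge from outside $S^+$ into $S^+$ has positive flow. Every edge leaving $h_S$ ends in $S^+$.

**Observation 3.** *If $g$ enters $S$ and $g(h_S)=0$, then one unit can be rerouted through $h_S$ without changing any other count. Every region entered before this operation is still entered after it.*

*Proof.* Let $(y,y')$ be a positive edge into $S^+$ from outside. Then $y\ne h_S$. The edge comes from the sequence (1) of some $(x,u)\in E$, and $y'\in S^+$ implies $u\in S$. Either $y=x$, or $y$ is the hub of a region that strictly contains $S$ and avoids $x$. In both cases $x\notin S$, so $h_S$ lies between $y$ and $y'$ in the sequence.

Move one unit from $(y,y')$ to the path $y,h_S,y'$. If the old edge entered a set of nodes, then one of the two new edges does too. □

### 3.3 Pricing Unvisited Regions

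A relaxed flow can match the weights inside a region by circulating there without ever entering it. To cancel this advantage, we charge for each unused hub exactly what such a circulation could save.

The *prices* $\pi_S$ are defined from the innermost regions outward. For a set $U$ of nodes of $H$, let

$$\Phi_U(g)=\sum_{v\in U\cap V}\varphi_v(g(v))+\sum_{h_R\in U}\pi_R\,\bigl(1-g(h_R)\bigr).$$

We write $\Phi(g)$ when $U$ contains all nodes, and continue to use $cost(g)$ for the sum over $V$ alone. A *circulation in $S^+$* is a relaxed flow supported on edges with both ends in $S^+$. Set

$$z_S=\sum_{v\in S}\varphi_v(0),\qquad \mu_S=\min\{\Phi_{S^+}(g): g\text{ is a circulation in }S^+\},\qquad \pi_S=z_S-\mu_S.\tag{2}$$

The definition of $\mu_S$ involves only the prices of regions strictly inside $S$.

**Lemma 3.2.** *All prices are non-negative, and some relaxed flow $g$ has $\Phi(g)\le\mathrm{OPT}$.*

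*Proof.* Fix $S$, and take the sum, over its children $R$, of circulations attaining $\mu_R$. This is a circulation in $S^+$. Each set $R^+\cup\{h_R\}$ contributes $\mu_R+\pi_R=z_R$ to $\Phi_{S^+}$, and each remaining vertex $v$ of $S$ contributes $\varphi_v(0)$. The total is $z_S$. Hence $\mu_S\le z_S$, that is, $\pi_S\ge0$.

Now let $f^*$ be an optimal connected flow, viewed as a relaxed flow. Call a region *live* if it contains a vertex with positive count, and *dead* otherwise. By connectivity, $f^*$ enters every live region. Using Observation 3, reroute a unit through the hub of each live region in turn. These hubs then contribute nothing to $\Phi$.

All regions inside a dead region are dead. For the maximal dead regions $S$, the sets $S^+\cup\{h_S\}$ are therefore disjoint and carry no flow. Add a circulation attaining $\mu_S$ in each of them. The set then contributes $\mu_S+\pi_S=z_S$, which is what $f^*$ pays on $S$. The resulting relaxed flow has $\Phi(g)=cost(f^*)$. □

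Call a relaxed flow $g$ *normal* if, for every region $S$, either $g(h_S)=1$ or all vertices of $S$ have count zero.

**Lemma 3.3.** *Every relaxed flow $g$ can be converted in polynomial time into a normal relaxed flow $g'$ with $cost(g')\le\Phi(g)$.*

*Proof.* Let $\mathcal D$ consist of the inclusion-maximal regions among those that $g$ does not enter. Fix $D\in\mathcal D$. Then $g(h_D)=0$, and by conservation no flow leaves $D^+$. The restriction of $g$ to $D^+$ is thus a circulation, and

$$\Phi_{D^+\cup\{h_D\}}(g)\ge\mu_D+\pi_D=z_D.$$

Delete these circulations for all $D\in\mathcal D$. The vertices of each $D$ now cost exactly $z_D$, and the other counts on $V$ are unchanged. Since the prices of the remaining hubs are non-negative, the new flow has cost at most $\Phi(g)$.

Regions contained in a member of $\mathcal D$ now have zero counts. Any other region $S$ was entered by $g$. Each set $D^+$ with $D\in\mathcal D$ is either contained in $S^+$ or disjoint from it, so no flow on an edge entering $S^+$ was deleted. Apply Observation 3 to each such $S$ whose hub is unused. This makes the flow normal and preserves all counts on $V$. □

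### 3.4 Restoring Connectivity

For ports $u,v$ of a region $S$, possibly equal, a *detour* $W_S(u,v)$ is a walk from $u$ to $v$ in $G[S]$ that visits every vertex of $X_S$. A detour may have no edges. Fix one for each region and each ordered pair of its ports.

**Lemma 3.4.** *From a normal relaxed flow $g$ and the detours, one can construct in polynomial time a connected flow $f$ in $G$ with*

$$f(v)=g(v)+\sum_{S:\ g(h_S)=1}m_S(v)\qquad\text{for all }v\in V.\tag{3}$$

*Here one detour is selected for each region $S$ in the sum, and $m_S(v)$ is the number of times that detour leaves $v$.*

*Proof.* Each used hub has one incoming and one outgoing unit, and edges between hubs lead to strictly smaller regions. The flow on edges incident to hubs therefore splits into unit paths

$$x\to h_{S_1}\to\dots\to h_{S_k}\to v,$$

where $x,v\in V$, $x\notin S_1$, and $S_1\supsetneq\dots\supsetneq S_k$.

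Let $u_0,\dots,u_k$ be the labels of the edges of such a path. Then $(x,u_0)\in E$ and $u_k=v$, and both $u_{i-1}$ and $u_i$ are ports of $S_i$. Replace the path by the edge $(x,u_0)$ followed by

$$W_{S_1}(u_0,u_1),\ W_{S_2}(u_1,u_2),\ \dots,\ W_{S_k}(u_{k-1},u_k).$$

This *replacement walk* runs from $x$ to $v$ in $G$. Replacing all the paths gives a flow $f$ in $G$. The outflow of a vertex grows only by its departures in the detours, and the inflows of exits do not change. This proves (3).

Suppose that $f$ is not connected. By Observations 1 and 2, it has an island $I$ that lies in a region $S$ and meets $X_S$. All edges of a replacement walk have positive flow, so a replacement walk that meets $I$ lies entirely in $I$.

If $g(h_S)=1$, the replacement walk containing the detour of $S$ visits all of $X_S$ and hence meets $I$. But this walk starts outside $S$, a contradiction.

If $g(h_S)=0$, normality says that $g$ has count zero throughout $S$. Any edge of $I$ must then get its flow from a replacement walk. That walk lies in $I$, so its first vertex $x$ belongs to $S$. But $g(x)>0$, again a contradiction. □

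We obtain the following procedure: minimize $\Phi$, normalize the minimizer, and insert the detours. By Lemmas 3.2–3.4, it returns a connected flow $f$ satisfying (3), where

$$cost(g)\le\mathrm{OPT}.\tag{4}$$

Section 4 shows that the minimizations take polynomial time. It remains to choose cores for which the detours are cheap.

### 3.5 Linear Objective

We make each core large enough to pay for its own detour.

**Theorem 3.5.** *For the linear objective, a deterministic polynomial-time algorithm finds a connected flow $f$ with*

$$cost(f)\le\mathrm{OPT}+3k_{inc}\,n',$$

*where $n'\le n$ is the number of non-dangling vertices.*

*Proof.* Let $\lambda(v)=0$ for dangling vertices and $\lambda(v)=1$ otherwise. The *length* of a walk is the sum of $\lambda$ over the tails of its edges, counted with multiplicity. Let $d_S(u,v)$ be the minimum length of a $u$–$v$ walk in $G[S]$. Choose cores and detours as follows.

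- If $S$ has a single port $r$, let $X_S=\{r\}$. Its detour has no edges.
- Otherwise, choose $a,b\in S$ maximizing $d_S(a,b)$, and a simple $a$–$b$ path $P$ of that length in $G[S]$. Let $X_S=V(P)$. The detour $W_S(u,v)$ follows a shortest path in $G[S]$ from $u$ to $a$, then $P$, and then a shortest path in $G[S]$ from $b$ to $v$.

In the second case, each of the three parts has length at most $d_S(a,b)\le\sum_{v\in X_S}\lambda(v)$. So in both cases,

$$\sum_{v\in V}\lambda(v)\,m_S(v)\le3\sum_{v\in X_S}\lambda(v).$$

The cores are disjoint, so these bounds sum to at most $3n'$. Raising the count of $v$ by one raises its cost by at most $k_{inc}\lambda(v)$. The theorem follows from (3) and (4). □

Theorems 3.1 and 3.5 also settle the multiplicative question on instances where a ratio is meaningful.

**Corollary 3.6.** *Fix $k_{inc},k_{dec}>0$ and assume P ≠ NP. For the linear objective on instances with $\mathrm{OPT}>0$, the best approximation ratio achievable in polynomial time is $\Theta(n)$.*

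*Proof.* A positive optimum is at least $\min(k_{inc},k_{dec})$, so Theorem 3.5 gives ratio $O(n)$.

For the lower bound, extend the instance of Theorem 3.1 by a new entry of weight $B+1$ whose only edge leads to $d_1$. These two vertices have equal counts and different weights, so the optimum is positive. It is at most $k_{dec}$ for satisfiable formulas, and remains $\Omega(n)$ for formulas far from satisfiable. □

### 3.6 Reducible Graphs

A vertex $y$ *dominates* $x$ if every path from $s$ to $x$ contains $y$. An edge $(x,y)$ is a *back edge* if $y$ dominates $x$. The graph is *reducible* if deleting its back edges leaves an acyclic graph [Hecht and Ullman 1974].

**Theorem 3.7.** *On reducible graphs, a minimum-cost connected flow can be found in polynomial time, for either objective.*

*Proof.* Use the cores and detours of Theorem 3.5. It suffices to show that every region has a single port. Then no detour has an edge, and (3) and (4) give $cost(f)\le\mathrm{OPT}$.

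Fix a topological order of the graph without its back edges. Let $R$ be a region, and let $a$ be its first vertex in this order. We claim that $a$ dominates all of $R$. Otherwise, strong connectivity gives an edge $(x,y)$ inside $R$ such that $a$ dominates $y$ but not $x$. This forces $y=a$. Since $x$ comes after $a$ in the order, $(x,a)$ is a back edge. Thus $a$ dominates $x$, a contradiction.

We now show, by induction from the outermost regions inward, that $a$ is the only port of $R$. Suppose that $(x,u)\in E$ with $x\notin R$ and $u\in R\setminus\{a\}$. Let $Q$ be a simple path from $s$ to $x$. Since $a$ dominates $u$, the path $Q$ contains $a$.

If $R$ is a cyclic component of $V$, then $x$ both reaches $R$ and is reachable from $R$. Hence $x\in R$, a contradiction.

Otherwise, $R$ is a child of a region $S$. By induction, $S$ has a single port $r$, and so $X_S=\{r\}$. Since $u\ne r$, we have $x\in S$. The simple path $Q$ can enter $S$ only at $r$, so it enters once and then stays in $S$. Its part from $a$ to $x$ therefore lies in $S\setminus\{r\}$. Together with the edge $(x,u)$, this places $x$ in the cyclic component $R$ of $S\setminus\{r\}$, again a contradiction. □

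The single-port condition cannot be relaxed to two ports unless P = NP. For $k_{dec}\ge k_{inc}$, every region in the instances of Theorem 3.1 consists of just two vertices.

### 3.7 Quadratic Objective

Under the quadratic objective, we must also keep many detours from passing through the same vertex. We do so by limiting the depth of the decomposition.

**Theorem 3.8.** *For the quadratic objective, a deterministic polynomial-time algorithm finds a connected flow $f$ with*

$$\sqrt{cost(f)}\le\sqrt{\mathrm{OPT}}+5\sqrt{k_{inc}\,n\,(1+\log_2n)}.$$

*Unless P = NP, no polynomial-time algorithm achieves an additive term smaller than $\sqrt{\varepsilon k_{inc}n}$.*

*Proof.* The lower bound is Theorem 3.1. For the upper bound we use a directed path separator [Kao 1988], whose construction we recall.

Run a depth-first search in $G[S]$, and stop when $\lfloor |S|/2\rfloor$ vertices are finished. The stack is a non-empty simple path $Q$. No edge leads from a finished vertex to an undiscovered one, and each of these two classes has at most $|S|/2$ vertices. Hence every cyclic component of $S\setminus V(Q)$ has at most $|S|/2$ vertices.

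Measure length by the number of edges, and let $P$ be a shortest path between a farthest pair of vertices in $G[S]$. Set $X_S=V(P)\cup V(Q)$. A detour from $u$ to $v$ traverses $P$ and then $Q$, using three shortest paths in $G[S]$ for the connections. It consists of five simple paths, each with at most $|X_S|$ edges.

Let $m(v)=f(v)-g(v)\ge0$, as in (3). Since the cores are disjoint, $\sum_v m(v)\le5n$. A child has at most half the vertices of its parent, so a vertex lies in at most $1+\log_2n$ regions. Thus $m(v)\le5(1+\log_2n)$, and

$$\sum_{v\in V}m(v)^2\le25\,n\,(1+\log_2n).$$

For every vertex, $\sqrt{\varphi_v(f(v))}\le\sqrt{\varphi_v(g(v))}+\sqrt{k_{inc}}\,m(v)$. The Euclidean triangle inequality and (4) complete the proof. □

## 4 IMPLEMENTATION AND RUNNING TIME

Algorithm 1 collects the steps.

**Algorithm 1: Connected profile inference**

```
Input : control-flow graph G, weights w, coefficients k_inc and k_dec
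Output: a connected integer flow in G

compute the regions and their cores           (Section 3.5 or 3.7)
build the network H                           (Section 3.2)
for each region S, children before parents:
    compute mu_S and set pi_S = z_S - mu_S    (Equation 2)
find a relaxed flow g minimizing Phi
make g normal                                 (Lemma 3.3)
replace the used hubs by detours              (Lemma 3.4)
return the resulting flow
```

The decomposition and the detours need only strongly connected components, shortest paths, and depth-first search. There are at most $n+1$ minimizations, each on a network with $O(n)$ nodes and $O(n^2)$ edges. After scaling the coefficients to integers, all prices are integers with $0\le\pi_S\le z_S$, so they have polynomial bit length.

Each minimization is a circulation problem. Split every node into an incoming and an outgoing copy, joined by an edge that carries its count. For a hub $h_S$, this edge has capacity one and unit cost $-\pi_S$, which represents its term of $\Phi$ up to a constant. For a dangling vertex, the edge is free. In the final minimization, also add free edges from the exits to the entry.

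**Linear objective.** Join the two copies of each weighted vertex $v$ by two parallel edges. One has capacity $w(v)$ and unit cost $-k_{dec}$, and the other has unbounded capacity and unit cost $k_{inc}$. The cheapest way to send $x$ units across them costs $\varphi_v(x)-\varphi_v(0)$. We thus have an ordinary minimum-cost circulation problem, for which an integer optimum can be found in polynomial time [Ahuja et al. 1993].

**Quadratic objective.** Give the edge of $v$ the convex cost $\varphi_v$. Minimum-cost integer flows with separable convex costs and capacities at most $C$ can be computed in time polynomial in the network size and $\log C$, given evaluations of the costs [Ahuja et al. 1993, Chapter 14].

We may take $C=n+\sum_v w(v)$, with the sum over non-dangling vertices. To see this, choose a minimizer $g$ with the least total flow, and decompose it into unit simple paths and cycles. Each piece contains a hub or a weighted vertex with $g(v)\le w(v)$, since otherwise deleting it would not increase the objective. There are thus at most $C$ pieces.

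## 5 RELATED WORK

Levin et al. [2008] introduced minimum-cost circulations for correcting profiles. The closest work to ours is that of He et al. [2022], whose model we use and whose hardness theorem we strengthen. Mannens et al. [2021] study connected flows with exact demands, capacities, and linear edge costs. They prove NP-completeness with two demand vertices and give an $n^{O(\mathrm{tw})}$-time algorithm for graphs of treewidth $\mathrm{tw}$.

Several ingredients of our proofs come from earlier work. Literal tracks that compete with clause flows go back to Even et al. [1976]. Reductions from bounded-occurrence satisfiability to tour problems appear in Papadimitriou and Yannakakis [1993]. The recursion into strongly connected components is the one used for loop nesting forests [Ramalingam 2002], with a different choice of removed vertices. The separator in Section 3.7 is due to Kao [1988].

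Our hubs adapt a device from Svensson's [2015] algorithm for the node-weighted asymmetric TSP. That algorithm routes a unit through an auxiliary vertex for each part of a partition, and then repairs the flow with a path inside the part. Laminar families, and bounds on the cost of crossing a set in terms of its largest distance, are central to Svensson et al. [2020]. More recent results in this line include those of Vygen [2026] and Christalla and Traub [2026].

These algorithms approximate the total length of walks through prescribed vertices. In profile inference, the cost is a deviation and the visited set must be chosen. The prices (2) let us handle that choice with no loss.

## 6 DISCUSSION AND CONCLUSION

For integer counts, positive coefficients, and the linear objective, the best additive error achievable in polynomial time is $\Theta(k_{inc}n)$, unless P = NP. On reducible graphs no error is necessary.

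Several questions remain. The optimal constant lies between $\varepsilon$ and $3$, and our bounds for the square root of the quadratic cost differ by a factor $O(\sqrt{\log n})$. He et al. proposed studying bounded treewidth as a way to handle structured programs. Theorem 3.7 handles such programs through reducibility, but it does not cover irreducible graphs of small treewidth. Finally, we have not evaluated the algorithm experimentally, so its effect on compiled code remains to be measured.
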